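# The Critical Length for Global Recovery of a Time-Dependent Coefficient in the Bi-Flux Diffusion Equation from Nonnegative Data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bi-flux equation, Blow-up, Inverse problem, Positivity, Spectral multiplier

**2020 AMS:** 35R30, 35K35, 35B09

## Abstract

The inverse problem (IP) of recovering a time-dependent reaction coefficient in $Z_t+a\Delta^2Z-b\Delta Z=k(t)Z+h$ from the total mass is known to be solvable on an interval for small times. We determine how far the restriction on time can be removed for nonnegative data and Navier boundary conditions. It is unnecessary on intervals, discs and three-dimensional balls. On a smooth bounded domain in $\mathbb R^d$ with a two-sided ball condition of radius $\rho$, the solution exists up to time $c_d\rho^4/a$, and for all times if $\rho\ge C_d\sqrt{a/b}$. For $d\ge2$ both bounds have the optimal order: whenever $\rho\le c_d\sqrt{a/b}$, there is such a domain on which a solution with positive initial value blows up before time $C_d\rho^4/a$. The examples follow from a general obstruction. No nonzero continuous function of the Dirichlet Laplacian that decays faster than every exponential maps the constant $1$ to a nonnegative function on all smooth star-shaped domains in $\mathbb R^d$, $d\ge 2$.

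## 1. Introduction

In the bi-flux theory of anomalous diffusion [1], a fraction $\beta\in(0,1)$ of the particles obeys Fick's law and the rest are carried by a secondary flux. With a linear reaction term, the concentration in a region $\Omega\subset\mathbb R^d$ satisfies
$$Z_t+a\Delta^2Z-b\Delta Z=k(t)Z+h(x,t),\qquad a=\beta(1-\beta)R,\quad b=\beta D, \tag{1.1}$$
where $R,D>0$. The two diffusion terms balance at the length
$$\ell=\sqrt{a/b}.$$
We study the IP of finding the pair $\{Z,k\}$ on $[0,T]$ from (1.1), the initial and boundary conditions
$$Z(\cdot,0)=z_0,\qquad Z=\Delta Z=0\ \text{ on }\partial\Omega, \tag{1.2}$$
and the mass measurement
$$\int_\Omega Z(x,t)\,dx=m(t). \tag{1.3}$$

For the heat equation, problems of this type are linearized by an exponential substitution, as in Cannon, Lin and Wang [2]. The maximum principle then allows one to undo the substitution when the data are nonnegative. Equation (1.1) has no maximum principle. Tekin and Çetin [3] proved by a contraction argument that (1.1)–(1.3) is uniquely solvable on $\Omega=(0,1)$ if $T$ is small in terms of the data. The existence theorem of Cao and Lesnic [4] for a related Cahn–Hilliard-type equation is also local in time.

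We will see that global solvability for nonnegative data is equivalent to positivity of the solution of the homogeneous equation with initial value $1$. Positivity for biharmonic heat flows is known for large times, with a waiting time that depends on the domain or the data [5, 6]. It is also known for all times for special initial values on $\mathbb R^d$ [7]. There are stationary analogues for clamped plates: a uniform load can produce a sign change [8], and high tension restores positivity [9]. These results do not give positivity for all times on a bounded domain.

Our aim is to find out when the smallness of $T$ is really needed. Let $T^*(\Omega)$ be the supremum of the times $T$ for which the IP is solvable for *all* nonnegative data. Let $\mathcal D_d(\rho)$ be the class of smooth bounded domains in $\mathbb R^d$ whose boundary is touched at every point by an interior and an exterior ball of radius $\rho$. We prove the following, with positive constants depending only on $d$.

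1. $T^*(\Omega)=\infty$ for every interval, disc and three-dimensional ball (Theorem 3.1).
2. If $\Omega\in\mathcal D_d(\rho)$, then $T^*(\Omega)\ge c_d\rho^4/a$. If also $\rho\ge C_d\ell$, then $T^*(\Omega)=\infty$, whatever the diameter or topology of $\Omega$ (Theorems 3.4 and 3.7).
3. If $d\ge2$ and $\rho\le c_d\ell$, some star-shaped $\Omega\in\mathcal D_d(\rho)$ has $T^*(\Omega)\le C_d\rho^4/a$ (Theorem 4.3). For $d\ge9$ it can be chosen convex (Example 4.5).

The third statement is deduced from Theorem 4.2, which applies to every nonzero continuous spectral multiplier with superexponential decay.

Section 2 reduces the IP to a positivity question. Section 3 contains the lower bounds for $T^*$, and Section 4 contains the examples that match them.

## 2. Mathematical formulation of an equivalent problem

Unless stated otherwise, $\Omega$ is bounded, connected and of class $C^\infty$. Let $A=A_\Omega$ be the operator $-\Delta$ on $L^2(\Omega)$ with Dirichlet conditions. Put
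$$\mathcal L=aA^2+bA,\qquad V(t)=e^{-t\mathcal L}1.$$

**Definition 2.1.** *Data on $[0,T]$ are functions $z_0\in\operatorname{dom}A^2$, $h\in C([0,T];\operatorname{dom}A^2)$ and $m\in C^1[0,T]$ with $m>0$ and $m(0)=\int_\Omega z_0$. They are nonnegative if $z_0\ge0$ and $h\ge0$. A solution of the IP is a pair*
$$Z\in C([0,T];\operatorname{dom}A^2)\cap C^1([0,T];L^2),\qquad k\in C[0,T],$$
*satisfying (1.1)–(1.3).*

**Lemma 2.2.** *The IP has at most one solution. It is solvable on $[0,T]$ for all nonnegative data if and only if $V(t)\ge0$ for $0\le t\le T$.*

*If $V(t_1)$ takes a negative value, there is a smooth $z_0$, positive in $\Omega$, such that the solution with $h=0$ and $m\equiv1$ blows up at some $t_*<t_1$:*
$$\int_0^tk(s)\,ds\to+\infty,\qquad \|Z(t)\|_{L^2}\to\infty\qquad\text{as }t\uparrow t_*.$$

*Proof.* Following [2], put $\psi(t)=\exp(-\int_0^tk)$ and $W=\psi Z$. Then
$$W(t)=e^{-t\mathcal L}z_0+\int_0^te^{-(t-s)\mathcal L}h(s)\psi(s)\,ds, \tag{2.1}$$
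and (1.3) becomes
$$m(t)\psi(t)=\langle z_0,V(t)\rangle+\int_0^t\langle h(s),V(t-s)\rangle\,\psi(s)\,ds. \tag{2.2}$$
The free term and the kernel are continuous and have continuous $t$-derivatives. Hence this linear Volterra equation has a unique continuous solution, which is $C^1$ and satisfies $\psi(0)=1$. This proves uniqueness. If $\psi>0$, then $Z=W/\psi$ and $k=-\psi'/\psi$ solve the IP. So the IP is solvable exactly when $\psi>0$ on $[0,T]$.

Suppose $V\ge0$ on $[0,T]$. For $t>0$, the function $V(t)$ is nonzero and lies in the range of $e^{-A}$. It is therefore real analytic in $\Omega$, and so positive almost everywhere. For nonnegative data the Neumann series for (2.2) gives $\psi\ge\langle z_0,V\rangle/m>0$.

Suppose $V(t_1)$ takes a negative value. Take a nonnegative bump function supported in $\{V(t_1)<0\}$, add a small multiple of the positive first eigenfunction, and normalize the mass to $1$. With this $z_0$, $h=0$ and $m\equiv1$, the function $\psi=\langle z_0,V\rangle$ has a first zero $t_*<t_1$. Both limits follow, since $e^{-t_*\mathcal L}z_0\neq0$. □

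**Remark 2.3.** Without the sign condition there is no existence time independent of the data, even on $(0,1)$. For odd $n\ge3$, take $z_0=2n\sin n\pi x-\sin\pi x$, $h=0$ and $m\equiv2/\pi$. Then $\psi=2e^{-K_nt}-e^{-K_1t}$, where $K_n=a(n\pi)^4+b(n\pi)^2$. This vanishes at $t=\log2/(K_n-K_1)$.

## 3. Unique solvability of the IP

### 3.1. Intervals, discs and three-dimensional balls

**Theorem 3.1.** *If $\Omega$ is a ball in $\mathbb R^d$ with $d\le3$, then $T^*(\Omega)=\infty$.*

*Proof.* Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues occurring in the eigenfunction expansion of $1$, and let $S_N$ be its partial sums. Put $f_N=e^{-t(a\lambda_N^2+b\lambda_N)}$. Summation by parts gives
$$V(t)=\sum_N(f_N-f_{N+1})S_N\qquad(t>0).$$
It suffices to prove $S_N\ge0$, and this property is invariant under dilations.

The Fejér–Jackson inequality (see [10]) states that $\sigma_N(\theta)=\sum_{n\le N}n^{-1}\sin n\theta>0$ on $(0,\pi)$. On $(0,1)$ and on the unit ball of $\mathbb R^3$, respectively, we have
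$$S_N=\frac2\pi\big[\sigma_{2N-1}(\pi x)+\sigma_{2N-1}(\pi-\pi x)\big],\qquad S_N=\frac{2}{\pi|x|}\sigma_N(\pi-\pi|x|).$$
This settles $d=1$ and $d=3$.

On the unit disc, with $r=|x|$,
$$S_N=\sum_{n\le N}\frac{2J_0(j_nr)}{j_nJ_1(j_n)},$$
where the zeros of $J_0$ satisfy $(n-\frac14)\pi<j_n<(n-\frac18)\pi$ [11, §15.32]. The case $N=1$ is clear. Let $N\ge2$ and $B=(N+\frac14)\pi$. If $1-2/B<r<1$, then $j_{n-1}<j_nr<j_n$ for $n\le N$ (with $j_0=0$), so every term is positive.

For the remaining $r$, the residue theorem in the strip $|\operatorname{Re}z|<B$ gives
$$1-S_N=\frac1\pi\int_{\mathbb R}\frac{J_0(rz)}{zJ_0(z)}\,dy,\qquad z=B+iy.$$
The function $w(z)=\sqrt{\pi z/2}\,J_0(z)$ solves $w''+w=-w/(4z^2)$. Gronwall's inequality along horizontal rays yields
$$|w(z)-\cos(z-\pi/4)|\le\big(e^{1/(4\operatorname{Re}z)}-1\big)\cosh(\operatorname{Im}z)\qquad(\operatorname{Re}z>0).$$
On our line, therefore, $|w(z)|\ge0.96\cosh y$ and $|w(rz)|\le e^{1/(4rB)}\cosh ry$. Also $|J_0(rz)|\le\cosh ry$. Since $\frac1\pi\int_{\mathbb R}\frac{\cosh ry}{\cosh y}dy=\sec\frac{\pi r}2$, we obtain
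$$|1-S_N|\le\frac{1}{0.96\cos(\pi r/2)}\min\left\{\sqrt{\frac{\pi}{2B}},\ \frac{e^{1/(4rB)}}{B\sqrt r}\right\}.$$
For $r\le\frac12$ the first entry makes this less than $0.7$. For $\frac12\le r\le1-2/B$ the second entry makes it less than $0.8$, because $\cos(\pi r/2)\ge1-r$. □

### 3.2. An existence time independent of the data

In the rest of this section $d\ge2$, and the positive constants $c,C$ depend only on $d$ unless indicated. Put
$$\delta(x)=\operatorname{dist}(x,\partial\Omega),\qquad\delta_1=\min(\delta,1),\qquad \|F\|_N=\max_{j\le N}\sup_{\xi\in\mathbb R}(1+|\xi|)^N|F^{(j)}(\xi)|.$$

**Lemma 3.2.** *There is $N=N(d)\ge3$ such that $|F(\sqrt A)1|\le C\|F\|_N\,\delta_1$ for every even Schwartz function $F$ and every $\Omega\in\mathcal D_d(1)$.*

*Proof.* We use the wave equation method of [12]. By finite propagation speed, the $L^2$ norm of $\cos(s\sqrt A)1$ on any unit ball is at most $C(1+|s|)^{d/2}$. Put $G=(1+\xi^2)^{d+1}F$. Since
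$$G(\sqrt A)=\frac1{2\pi}\int\widehat G(s)\cos(s\sqrt A)\,ds,$$
the $L^2$ norm of $G(\sqrt A)1$ on any unit ball is at most $C\|F\|_N$ for a suitable $N$.

The kernel of $(1+A)^{-d}$ is dominated by that of $(1-\Delta)^{-d}$ on $\mathbb R^d$, which is bounded and decays exponentially. Thus $\|(1+A)F(\sqrt A)1\|_\infty\le C\|F\|_N$, and
$$|F(\sqrt A)1|\le C\|F\|_N\,(1+A)^{-1}1.$$
If $x_e$ is the centre of an exterior unit ball, then $u=1-e^{-d(|x-x_e|-1)}$ satisfies $u\ge0$ and $(1-\Delta)u\ge1$ in $\Omega$. By comparison, $(1+A)^{-1}1\le\min(1,d\,\delta)$. □

On a half-line, $F(\sqrt A)1$ is the function
$$H_F(y)=\frac2\pi\int_0^\infty F(\xi)\frac{\sin y\xi}{\xi}\,d\xi=-\frac2\pi\int_0^\infty F'(\xi)\operatorname{Si}(y\xi)\,d\xi. \tag{3.1}$$
Here the sine integral $\operatorname{Si}(u)$ is comparable to $\min(u,1)$ for $u>0$.

**Lemma 3.3.** *For every even Schwartz function $F$,*
$$\lim_{\rho\to\infty}\ \sup_{\Omega\in\mathcal D_d(\rho)}\ \sup_{\Omega}\frac{|F(\sqrt A)1-H_F(\delta)|}{\delta_1}=0.$$

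*Proof.* The Gaussians $e^{-s\xi^2}$, $s>0$, span a dense subspace of the even Schwartz functions. Indeed, their $s$-derivatives at $s=\frac12$ span the even Hermite functions. By Lemma 3.2 and (3.1), it suffices to treat $F=e^{-s\xi^2}$.

With $\Phi$ the standard normal distribution function, let
$$v_q(s,y)=\Phi\Big(\frac{y+qs}{\sqrt{2s}}\Big)-e^{-qy}\,\Phi\Big(\frac{qs-y}{\sqrt{2s}}\Big).$$
This solves $v_s=v_{yy}+qv_y$ on $y>0$, with initial value $1$ and boundary value $0$. It takes values in $[0,1]$ and increases with $y$. Moreover $v_0(s,\cdot)=H_F$, and $v_q(s,\cdot)\to v_0(s,\cdot)$ uniformly together with the first derivative as $q\to0$. Hence $|v_q-v_0|\le o(1)\min(y,1)$.

Let $\rho>4$, put $q=2d/\rho$ and fix $x\in\Omega$. Let $x_e$ and $x_i$ be the centres of the exterior and interior $\rho$-balls at a boundary point nearest to $x$. The function $y=|\cdot-x_e|-\rho$ satisfies $\Delta y\le q$ in $\Omega$. So $v_q(s,y)$ is a supersolution of the heat equation, and
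$$e^{-sA}1(x)\le v_q(s,\delta(x)).$$
The function $y=\rho-|\cdot-x_i|$ satisfies $-q\le\Delta y\le0$ in the shell $0<y<\rho/2$. There $v_{-q}(s,y)-2y/\rho$ is a subsolution with nonpositive lateral values. Hence, if $\delta(x)\le\sqrt\rho$,
$$e^{-sA}1(x)\ge v_{-q}(s,\delta(x))-2\rho^{-1/2}\delta_1(x).$$
Where $\delta>\sqrt\rho$, both $e^{-sA}1$ and $H_F(\delta)$ tend to $1$ uniformly. □

**Theorem 3.4.** *There is $c_d>0$ such that $V(t)\ge0$ for $0\le t\le c_d\rho^4/a$ on every $\Omega\in\mathcal D_d(\rho)$. In particular, $T^*(\Omega)\ge c_d\rho^4/a$.*

*Proof.* For $F=e^{-\xi^4}$, formula (3.1) gives $H_F(y)\ge c\min(y,1)$. By Lemma 3.3 there is $\rho_1=\rho_1(d)$ such that $e^{-A^2}1>0$ on every domain in $\mathcal D_d(\rho_1)$. By scaling, $e^{-atA^2}1>0$ on every domain in $\mathcal D_d(\rho)$ when $at\le(\rho/\rho_1)^4$. Finally, $V(t)=e^{-btA}e^{-atA^2}1$, and the heat semigroup preserves positivity. □

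### 3.3. Global solvability above the critical length

Theorem 3.4 cannot be iterated, because $e^{-t\mathcal L}$ does not preserve positivity. Instead we approximate $e^{-t\mathcal L}$ by a positivity preserving operator, with an error that decays faster than the solution. That operator is built from the following consequence of the parabolic Harnack inequality.

**Lemma 3.5.** *There is $\kappa=\kappa(d)\in(0,\frac12]$ such that $e^{-2A}-\kappa e^{-A}$ preserves positivity for every $\Omega\in\mathcal D_d(1)$.*

*Proof.* Let $u(\cdot,s)=e^{-sA}g$ with $g\ge0$, and fix $x\in\Omega$. Choose a ball $B=B(x_0,1)\subset\Omega$ with $1-|x-x_0|=\delta_1(x)$, and put $U=u(x_0,\frac32)$.

The interior Harnack inequality gives $u(\cdot,\frac74)\ge cU$ on $B(x_0,\frac12)$. Comparison with the Dirichlet heat flow in $B$, together with Hopf's lemma, gives
$$u(x,2)\ge cU\delta_1(x).$$

It remains to show $u(x,1)\le CU\delta_1(x)$. By the ball condition, $\partial\Omega$ has Lipschitz constants and localization radius depending only on $d$. The Carleson estimate ([13]; see also [14, Theorem 0.3]) therefore gives $r=r(d)\in(0,\frac1{10})$ with the following property. For every $p\in\partial\Omega$, with inner normal $\nu$,
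$$u\le Cu(p+r\nu,1+2r^2)\quad\text{on }(\Omega\cap B(p,r))\times[1-r^2,1].$$
If $\delta(x)<r/2$, let $p$ be the nearest boundary point, so that $x_0=p+\nu$. By the interior Harnack inequality in $B$, the right side is at most $CU$. The usual barrier on the exterior ball of radius $\frac12$ at $p$ then gives $u(x,1)\le CU\delta(x)$. If $\delta(x)\ge r/2$, the interior Harnack inequality in $B$ gives the bound directly. □

**Lemma 3.6.** *Let $0<\kappa\le\frac12$. There are $\varepsilon_0\in(0,1]$ and $\gamma>0$, depending only on $\kappa$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and $t\ge2$ there is a polynomial*
$$P(z)=\sum_{0\le j\le t/2}p_j(z-\kappa)^j,\qquad p_j\ge0,$$
*such that $E(\xi)=e^{-t(\xi^2+\varepsilon\xi^4)}-e^{-t\xi^2/2}P(e^{-\xi^2})$ satisfies $\|E\|_N\le C_{N,\kappa}\,e^{-\gamma t}$ for every $N$.*

*Proof.* Put $\alpha=t/2$ and $g(z)=z^\alpha e^{-\varepsilon t\log^2z}$, so that $E=z^\alpha(g(z)-P(z))$ with $z=e^{-\xi^2}$. Let $\theta\in(0,\frac12)$ be fixed below, and set
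$$n=\lfloor(1-\theta)\alpha\rfloor,\qquad\varepsilon_0=\min\Big\{\frac{\theta^2}{16},\ \frac{\theta}{4\log(1/\kappa)}\Big\}.$$
Let $P$ be the Taylor polynomial of $g$ at $\kappa$ of degree $n-1$, with $P=0$ if $n=0$.

**I) Signs of the derivatives.** Let $Y$ be a centred Gaussian variable with variance $\sigma^2=4\varepsilon\alpha$. Then $g(z)=\mathbb E\,z^{\alpha+iY}$. Differentiating and completing the square, we find
$$\frac{g^{(j)}(z)}{j!}=g(z)z^{-j}\,\mathbb E\binom{\alpha_z+iY}{j},\qquad\alpha_z=\alpha+\sigma^2\log\frac1z.$$
The polynomial $\binom uj$ has nonnegative coefficients in powers of $u-j$. Also $\mathbb E(v+iY)^p=\sigma^p\mathrm{He}_p(v/\sigma)$, where the monic Hermite polynomial $\mathrm{He}_p$ has real, symmetric zeros of modulus at most $2\sqrt p$. Thus
$$0\le\mathbb E(v+iY)^p\le v^p\qquad\text{for }v\ge2\sigma\sqrt p.$$
For $p\le j\le n$ and $0<z\le1$ we have $\alpha_z-j\ge\theta\alpha\ge2\sigma\sqrt\alpha\ge2\sigma\sqrt p$, and $g(z)z^{-j}\le1$. Therefore
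$$0\le\frac{g^{(j)}(z)}{j!}\le\binom{\alpha_z}{j}\qquad(j\le n,\ 0<z\le1). \tag{3.2}$$
In particular $p_j\ge0$.

**II) The remainder.** On $[\kappa,1]$ we have $0\le\alpha_z-n\le2\theta\alpha+1$. The binomial series gives $\binom{\alpha_z}{n}u^n\le(1-u)^{-(\alpha_z-n+1)}$ for $0<u<1$. Take $u=1-\kappa/2$. Taylor's formula and (3.2) yield
$$0\le g-P\le\Big(\frac2\kappa\Big)^{2\theta\alpha+2}\Big(\frac{1-\kappa}{1-\kappa/2}\Big)^n\quad\text{on }[\kappa,1].$$
Fix $\theta$ so small that the right side decays exponentially in $t$.

It follows also that $P(1)\le1$. Since $p_j\ge0$ and $|z-\kappa|\le1-\kappa$ on $[0,1]$, we get $|P^{(j)}|\le t^j$ on $[0,1]$ for all $j\ge0$. For $z\le\kappa$ this gives $|E|\le2\kappa^\alpha$. Altogether, $\|E\|_\infty\le C_\kappa e^{-5\gamma t}$ for some $\gamma=\gamma(\kappa)>0$.

**III) Derivatives of the remainder.** The bounds on $P^{(j)}$ give $|E^{(j)}(\xi)|\le C_jt^je^{-\xi^2/2}$. By the Landau–Kolmogorov inequality,
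$$\|E^{(j)}\|_\infty\le C_j\|E\|_\infty^{1/2}\|E^{(2j)}\|_\infty^{1/2}\le C_{j,\kappa}\,t^je^{-5\gamma t/2}.$$
The geometric mean of these two bounds is $C_{j,\kappa}\,t^je^{-5\gamma t/4}e^{-\xi^2/4}$. This proves the lemma. □

**Theorem 3.7.** *There is $C_d$ such that $T^*(\Omega)=\infty$ for every $\Omega\in\mathcal D_d(\rho)$ with $\rho\ge C_d\ell$.*

*Proof.* Take $\kappa$ from Lemma 3.5 and $\gamma,\varepsilon_0$ from Lemma 3.6. Choose $\rho_0=\rho_0(d)\ge1$ so large that the first Dirichlet eigenvalue $\mu$ of a ball of radius $\rho_0$ satisfies
$$\zeta:=e^{-\mu}\ge\kappa,\qquad\mu+\mu^2\le\gamma/2.$$
After rescaling space and time, we may assume
$$\Omega\in\mathcal D_d(\rho_0),\qquad\mathcal L=A+\varepsilon A^2,\qquad\varepsilon=(\rho_0\ell/\rho)^2.$$
We must show $V\ge0$ when $\varepsilon$ is smaller than a constant depending only on $d$.

Let $\varepsilon\le\varepsilon_0$, $t\ge2$ and $X=e^{-A}$. Lemma 3.6 gives
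$$V(t)=\sum_jp_j\,X^{t/2-j}(X^2-\kappa X)^j1+E(\sqrt A)1. \tag{3.3}$$
By Lemma 3.5, every operator in the sum preserves positivity.

Fix $x\in\Omega$. Choose a ball $B\subset\Omega$ of radius $\rho_0$ containing $x$, with $\operatorname{dist}(x,\partial B)\ge\delta_1(x)$. Let $w$ be its first eigenfunction, with maximum $1$, extended by zero. Then $w(x)\ge c\delta_1(x)$, and domain monotonicity gives $X^sw\ge\zeta^sw$ for $s\ge0$. Hence
$$(X^2-\kappa X)w=X(Xw-\kappa w)\ge\zeta(\zeta-\kappa)w.$$
Since $1\ge w$, the sum in (3.3) is at least
$$\zeta^{t/2}P(\zeta)\,w=\big(e^{-t(\mu+\varepsilon\mu^2)}-E(\sqrt\mu)\big)w.$$
Estimating the last term of (3.3) by Lemma 3.2, we obtain
$$V(t)(x)\ge\big(ce^{-\gamma t/2}-Ce^{-\gamma t}\big)\delta_1(x).$$
This is positive for $t\ge t_0$, where $t_0\ge2$ depends only on $d$. Theorem 3.4 covers $t\le t_0$ as soon as $\varepsilon\le c_d\rho_0^4/t_0$. Lemma 2.2 completes the proof. □

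## 4. Sharpness of the solvability results

Call a continuous function $f:[0,\infty)\to\mathbb R$ *superexponentially decaying* if $e^{p\lambda}f(\lambda)$ is bounded for every $p>0$. We attach a long thin tube to a box. Higher modes of the box penetrate further into the tube, so that observation from inside the tube acts as a backward heat flow.

Let $d\ge2$, write $x=(x_1,x')$, and fix $L,s>0$. For small $\eta>0$ define
$$Q=L\big[(-\pi,0)\times(-\pi,\pi)\times(-\tfrac\pi2,\tfrac\pi2)^{d-2}\big],\qquad\omega=(-\tfrac{\pi\eta}2,\tfrac{\pi\eta}2)^{d-1},$$
$$\chi(x')=\prod_{i=2}^d\cos\frac{x_i}\eta,\qquad M=\frac{d-1}{\eta^2},\qquad x_*=2s\sqrt M.$$
The tube is $\Pi=(0,2x_*)\times\omega$, and its mouth is $\Gamma=\{0\}\times\omega$. Let $A_\eta$ be the Dirichlet Laplacian of $\Omega_\eta=Q\cup\Gamma\cup\Pi$. The volume of $\Pi$ is $O(\eta^{d-2})$, so it stays bounded as $\eta\to0$.

**Lemma 4.1.** *There are numbers $N_\eta>0$ such that, for every superexponentially decaying $f$,*
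$$\lim_{\eta\to0}N_\eta\int_\omega\big(f(A_\eta)1\big)(x_*,x')\,\chi(x')\,dx'=-\partial_1\big[e^{sA_Q}f(A_Q)1\big](0). \tag{4.1}$$

*Proof.* Let $(\lambda_n,\phi_n)$ be the eigenpairs of $A_\eta$, with $\phi_n$ orthonormal. Constants below are independent of $n$ and $\eta$. It suffices to prove (4.1) along a subsequence of any sequence $\eta\to0$.

**I) The eigenfunctions.** Domination by the free heat kernel and the volume bound give
$$\|\phi_n\|_\infty\le C\lambda_n^{d/4},\qquad\lambda_n\ge cn^{2/d},\qquad|\langle1,\phi_n\rangle|\le C. \tag{4.2}$$
Also $\lambda_n\le\lambda_n^0$, the $n$-th eigenvalue of $Q$. Poincaré's inequality across the tube gives $\int_\Pi\phi_n^2\le\lambda_n/M$.

Along a diagonal subsequence, $\lambda_n$ converges, and $\phi_n|_Q\to\phi_n^0$ weakly in $H^1(Q)$ and strongly in every $L^p(Q)$, $p<\infty$. The limits are orthonormal and have zero trace. They are eigenfunctions of $A_Q$ with eigenvalues $\lim\lambda_n\le\lambda_n^0$. The min-max principle forces equality, so they form an eigenbasis. Moreover $\langle1,\phi_n\rangle\to\langle1,\phi_n^0\rangle$.

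**II) The mouth.** Put $\Lambda(u)=\int_\Gamma u\chi$. Define $G\in H_0^1(\Omega_\eta)$ by
$$\int\nabla G\cdot\nabla u=\Lambda(u)\qquad\text{for all }u\in H_0^1(\Omega_\eta).$$
Then $G\ge0$. Testing $\Lambda$ with a bump function of radius $\eta$ centred at $0$ gives
$$g_\eta:=\int_\Gamma G\ \ge\ \Lambda(G)=\sup_{u\ne0}\frac{\Lambda(u)^2}{\|\nabla u\|_2^2}\ \ge\ c\eta^d. \tag{4.3}$$

Let $u_Q=A_Q^{-1}(\lambda_n\phi_n|_Q)$ and $u_\Pi=A_\Pi^{-1}(\lambda_n\phi_n|_\Pi)$. Together they form a function in $H_0^1(\Omega_\eta)$ that vanishes on $\Gamma$, so its gradient is orthogonal to $\nabla G$. Green's formula in the two boxes therefore gives
$$\Lambda(\phi_n)=\int\lambda_n\phi_nG=\int_\Gamma(\partial_1u_\Pi-\partial_1u_Q)\,G.$$
By odd reflection and interior estimates, $A_Q^{-1}$ is bounded from $L^{2d}(Q)$ to $C^1(\overline Q)$. The maximum principle gives $\|u_\Pi\|_\infty\le C\eta^2\lambda_n\|\phi_n\|_\infty$. Odd reflection and the gradient estimate on balls of radius $\eta$ then give $\|\nabla u_\Pi\|_\infty\le C\eta\lambda_n\|\phi_n\|_\infty$.

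Since $G/g_\eta$ is a probability density on $\Gamma$, and $\Gamma$ shrinks to $0$, we conclude that
$$\frac{|\Lambda(\phi_n)|}{g_\eta}\le C\lambda_n^{1+d/4},\qquad\frac{\Lambda(\phi_n)}{g_\eta}\to-\partial_1\phi_n^0(0). \tag{4.4}$$

**III) The tube.** The function $q_n(x_1)=\int_\omega\phi_n(x_1,x')\chi(x')\,dx'$ satisfies
$$q_n''=(M-\lambda_n)q_n,\qquad q_n(0)=\Lambda(\phi_n),\qquad q_n(2x_*)=0.$$
Put $N_\eta=e^{2sM}/g_\eta$. If $\lambda_n\le M$, then
$$N_\eta\,q_n(x_*)=\frac{\Lambda(\phi_n)}{g_\eta}\cdot\frac{e^{x_*\sqrt M}}{2\cosh(x_*\sqrt{M-\lambda_n})}.$$
The last factor is at most $e^{2s\lambda_n}$, and for fixed $n$ it tends to $e^{s\lambda_n^0}$. If $\lambda_n>M$, then (4.2) and (4.3) give $N_\eta|q_n(x_*)|\le Ce^{2sM}\eta^{-1}\lambda_n^{d/4}$. In both cases,
$$N_\eta|q_n(x_*)|\le C\lambda_n^{1+d/4}e^{2s\lambda_n}.$$
The expression under the limit in (4.1) equals $\sum_nf(\lambda_n)\langle1,\phi_n\rangle N_\eta q_n(x_*)$. Its terms are bounded by $Ce^{-\lambda_n}\le Ce^{-cn^{2/d}}$. Dominated convergence and (4.4) give (4.1). □

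**Theorem 4.2.** *Let $d\ge2$, and let $f\not\equiv0$ be continuous and superexponentially decaying. Then there is a smooth bounded star-shaped domain $\Omega\subset\mathbb R^d$ on which $f(A_\Omega)1$ takes negative values.*

*Proof.* If $f(\lambda)<0$ for some $\lambda>0$, take a ball with first eigenvalue $\lambda$ and pair $f(A)1$ with the first eigenfunction. So assume $f\ge0$, and fix $\lambda_0>0$ with $f(\lambda_0)>0$.

**I) A mode with negative weight.** Put $F(\lambda)=e^{s\lambda}f(\lambda)$. By the Fourier expansion of $1$ on $Q$, the right side of (4.1) equals
$$\frac1L\Big(\frac4\pi\Big)^d\sum_{\mathbf n}\theta_{\mathbf n}F\Big(\frac{\mu_{\mathbf n}}{L^2}\Big). \tag{4.5}$$
Here $\mathbf n$ runs over the $d$-tuples of odd positive integers, and
$$\theta_{\mathbf n}=\prod_{i=2}^d\frac{(-1)^{(n_i-1)/2}}{n_i},\qquad\mu_{\mathbf n}=n_1^2+\frac{n_2^2}4+n_3^2+\dots+n_d^2.$$
The index $\mathbf n_*=(1,3,1,\dots,1)$ has weight $-\frac13$. It is the only index with $\mu_{\mathbf n}=d+\frac54$. The ratios $u_{\mathbf n}=\mu_{\mathbf n}/\mu_{\mathbf n_*}$ are at least $\frac5{13}>\frac13$. Since $ue^{1-u}<1$ for $u\neq1$, dominated convergence gives $K\ge1$ with
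$$\sum_{\mathbf n\neq\mathbf n_*}\big(u_{\mathbf n}e^{1-u_{\mathbf n}}\big)^K<\frac13. \tag{4.6}$$

**II) Making this mode dominant.** For $p>0$, let $\lambda_*$ maximize $\lambda^{-K}e^{p\lambda}f(\lambda)$ on $[\lambda_0/4,\infty)$. The maximum exists by the decay of $f$, and it is positive. For large $p$, comparison with the value at $\lambda_0$ shows that $\lambda_*\ge3\lambda_0/4$. Fix $p$ so large that also $p>K/\lambda_*$, and choose
$$s=p-K/\lambda_*,\qquad L^2=\mu_{\mathbf n_*}/\lambda_*.$$
The maximality of $\lambda_*$ gives
$$F(u\lambda_*)\le(ue^{1-u})^KF(\lambda_*)\qquad(u\ge\tfrac13).$$
Since $|\theta_{\mathbf n}|\le1$, inequality (4.6) shows that (4.5) is negative. By Lemma 4.1, $f(A_\eta)1$ takes negative values for some small $\eta$.

**III) Smoothing.** The set $\Omega_\eta$ is the union of the convex sets $Q$ and $(-\pi L,2x_*)\times\omega$. Both contain the centre of $Q$, so $\Omega_\eta$ is star-shaped about this point, with a continuous radial function. Approximating that function from below gives an increasing exhaustion by smooth star-shaped domains $\Omega_j$.

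With functions extended by zero, $A_{\Omega_j}^{-1}\to A_\eta^{-1}$ strongly. Hence $f(A_{\Omega_j})1\to f(A_\eta)1$ in $L^2$, and $\Omega_j$ has the required property for large $j$. □

Neither hypothesis on dimension or decay can be dropped. On an interval, the proof of Theorem 3.1 gives $f(A)1\ge0$ for every $f$ decreasing to $0$. On any domain, $e^{-sA}1\ge0$ however large $s$ is.

**Theorem 4.3.** *Let $d\ge2$. There are $c_d,C_d>0$ such that, for every $\rho\le c_d\ell$, some star-shaped $\Omega\in\mathcal D_d(\rho)$ satisfies*
$$T^*(\Omega)\le C_d\rho^4/a.$$
*On this domain, a solution with smooth positive $z_0$, $h=0$ and $m\equiv1$ blows up before time $C_d\rho^4/a$.*

*Proof.* Theorem 4.2 with $f(\lambda)=e^{-\lambda^2}$ gives a smooth star-shaped $\Omega_0$, depending only on $d$, on which $e^{-A^2}1$ takes negative values. By continuity the same holds for $e^{-A^2-qA}1$ when $0\le q\le q_0$, for some $q_0>0$.

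Choose $\rho_2$ with $\Omega_0\in\mathcal D_d(\rho_2)$. Put $\tau=\rho/\rho_2$ and $\Omega=\tau\Omega_0$. At time $\tau^4/a$, the function $V$ on $\Omega$ is a dilate of the function $e^{-A^2-(\tau/\ell)^2A}1$ on $\Omega_0$. It takes negative values if $\rho\le\rho_2\sqrt{q_0}\,\ell$. Now apply Lemma 2.2. □

**Corollary 4.4.** *For each $d\ge2$ there is $\Theta_d\in(0,\infty)$ with the following property. If $\rho>\Theta_d\ell$, every $\Omega\in\mathcal D_d(\rho)$ has $T^*(\Omega)=\infty$. If $\rho<\Theta_d\ell$, some $\Omega\in\mathcal D_d(\rho)$ has $T^*(\Omega)<\infty$.*

*Proof.* By scaling, whether $T^*=\infty$ throughout $\mathcal D_d(\rho)$ depends only on $d$ and $\rho/\ell$. The classes $\mathcal D_d(\rho)$ decrease as $\rho$ increases, so there is a threshold. It is finite by Theorem 3.7 and positive by Theorem 4.3. □

In high dimensions no tube is needed. The next example uses the growth of radial Fourier coefficients that underlies the Pinsky phenomenon [15].

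**Example 4.5.** Let $B$ be the unit ball in $\mathbb R^9$. Its radial eigenfunctions are $\varphi(j_n|x|)$, with eigenvalues $\lambda_n=j_n^2$. Here $\varphi(z)=105z^{-3}\mathsf j_3(z)$, the function $\mathsf j_3$ is the spherical Bessel function, and $j_n$ are its positive zeros. The coefficient of $\varphi(j_n|x|)$ in the expansion of $1$ is $-2/(j_n\varphi'(j_n))$. The identities
$$\mathsf j_3\mathsf y_3'-\mathsf j_3'\mathsf y_3=z^{-2},\qquad\mathsf j_3^2+\mathsf y_3^2=z^{-2}+6z^{-4}+45z^{-6}+225z^{-8}$$
then give
$$\big(e^{-A^2/12000}1\big)(0)=\frac2{105}\sum_{n\ge1}(-1)^{n-1}e_n,\qquad e_n=\sqrt{\lambda_n^3+6\lambda_n^2+45\lambda_n+225}\ e^{-\lambda_n^2/12000}.$$
The tabulated zeros [16, Table 10.6] give the following values of $e_n$, with errors below $0.01$.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $j_n$ | 6.98793 | 10.41712 | 13.69802 | 16.92362 | 20.12181 |
| $e_n$ | 299.16 | 436.08 | 138.96 | 5.26 | 0.01 |

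As a function of $\lambda$, the expression for $e_n$ has logarithmic derivative at most $\frac3{2\lambda}-\frac\lambda{6000}$. So $e_n$ decreases for $n\ge2$, and the alternating sum is less than its fifth partial sum, which is below $-3$. Thus $(e^{-A^2/12000}1)(0)<0$.

For $d>9$, consider the cylinder $B\times(-L,L)^{d-9}$. Pair $e^{-A^2/12000}1$ with the first eigenfunction of the cube, whose eigenvalue $\mu$ tends to $0$ as $L\to\infty$. The result is a positive multiple of $e^{-(A_B+\mu)^2/12000}1$, which takes negative values for large $L$. Exhaust the cylinder by smooth convex domains, as in the proof of Theorem 4.2, and rescale. It follows that the domain in Theorem 4.3 can be taken convex for every $d\ge9$, and can be taken to be a ball for $d=9$.

## 5. Conclusion

For nonnegative data, the small-time restriction in the one-dimensional bi-flux IP of [3] can be removed entirely. In dimension $d\ge2$ it can be removed on all smooth bounded domains whose two-sided ball radius exceeds $\Theta_d\sqrt{(1-\beta)R/D}$, and the constant $\Theta_d$ is positive. Well below this length, the best existence time valid for all such domains and all nonnegative data has order $\rho^4/a$. We have not determined the value of $\Theta_d$, nor whether blow-up can occur on a convex domain when $2\le d\le8$.
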